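# Outward Influence Maximization in Triggering Networks: NP-Hardness beyond One Half and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The outward influence of a seed set is the expected number of non-seed nodes that it activates. Nguyen, Nguyen, Vu and Dinh showed that, under independent cascades, it shares two properties with influence spread: it is submodular and can be estimated to any relative error. We determine how far this parallel extends to choosing at most $k$ seeds, where influence spread admits ratio $1-1/e-\epsilon$.

For every fixed $\epsilon>0$, approximating the maximum outward influence within $1/2+\epsilon$ is NP-hard in general triggering networks. The same holds in independent cascade networks in which only a given set of target nodes is counted. Conversely, we give a randomized polynomial-time $(1/2-\epsilon)$-approximation for both classes, which also covers the ordinary independent cascade and linear threshold models. The previous bounds were $4/9$ and $1-1/e$.

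## 1 Introduction

A campaign that recruits $k$ people is usually interested in whom those people go on to convince. The standard objective, the influence spread $\mathbb I(S)$ [2], also counts the recruits. Nguyen et al. [1] proposed the *outward influence* $\mathbb I_{out}(S)=\mathbb I(S)-|S|$ instead. For the independent cascade (IC) model they proved that it is submodular and non-monotone. They also gave a fully polynomial randomized approximation scheme for it, so subtracting the seeds does not obstruct estimation.

The main use of an influence estimator is to select seeds. For influence spread, greedy selection achieves ratio $1-1/e-\epsilon$ in every triggering model [2]. Among sets of exactly $k$ nodes, the two objectives even have the same maximizers. *Does the guarantee survive when the seeds are no longer counted?*

In general it does not, and we find the exact loss.

| Objective | Achievable ratio | NP-hard beyond |
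|---|---|---|
| Influence spread | $1-1/e$ [2] | $1-1/e$ [2, 3] |
| Outward influence, previously | $4/9$ [4] | $1-1/e$ [2, 3] |
| Outward influence, this paper | $1/2$ | $1/2$ |

*Table 1: Ratios, up to any fixed $\epsilon>0$, for general triggering networks and for IC networks with a target set.*

The contributions are as follows.

- **A lower bound.** Ratio $1/2+\epsilon$ is NP-hard for triggering networks of depth two in which every node counts, and for IC networks of depth three with a target set (Theorem 1). The optimum in these instances is $\Theta(k)$, so the difficulty does not come from rare cascades.
- **A matching algorithm.** For fixed $\epsilon$, ratio $1/2-\epsilon$ is achievable in randomized polynomial time for IC, linear threshold (LT) and explicitly given triggering networks, with any target set (Theorem 3). Submodularity and an estimator alone cannot give this ratio: for general nonnegative submodular functions, polynomially many value queries cannot reach $0.471$ [4].
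- **Directed hypergraph cuts.** The algorithm extends the ratio $1/2$ known for directed cuts of prescribed size [7], up to $\epsilon$, to hyperedges with one head and arbitrarily many tails under the constraint $|S|\le k$ (Theorem 2).

The lower bound uses either correlated incoming edges or nodes that are not counted. It makes no claim about IC or LT networks in which every node counts.

**Organization.** Section 2 gives the model. Section 3 presents the lower bound, Section 4 the rounding scheme, and Section 5 the algorithm. Sections 6 and 7 contain related work and the conclusion. Longer proofs are in the appendix.

## 2 Definitions and Properties

**Diffusion model.** In a *triggering network* [2] on a set $V$ of $n$ nodes, each node $v$ independently draws a triggering set contained in $V\setminus\{v\}$. The seeds are active, and any other node becomes active once a member of its triggering set is active. We allow three kinds of input:

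- In the IC model, each in-neighbor joins the set independently with a given probability.
- In the LT model, the set has at most one member.
- In an explicit network, each node lists its possible sets and their probabilities.

The *depth* of an acyclic network is the number of edges on its longest path.

**Definition 1 (Outward influence).** Given a target set $V^*\subseteq V$, let $\mathbb I_{out}(S)$ be the expected number of nodes of $V^*\setminus S$ activated by $S$.

The case $V^*=V$ is the measure of [1]. Target sets are standard in targeted marketing [9].

**Definition 2 (Outward influence maximization).** Given a network and $k\ge1$, maximize $\mathbb I_{out}(S)$ subject to $|S|\le k$. The optimum is denoted by $\mathrm{OPT}$.

**Reduction to hypergraph cuts.** A *hyperedge* $(R,v)$ has a head $v$ and a nonempty set $R\not\ni v$ of tails. A set $S$ *cuts* it if $v\notin S$ and $R\cap S\neq\emptyset$. For a list of hyperedges, let $f(S)$ be the fraction cut by $S$.

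**Lemma 1.** In time polynomial in the input size and $1/\epsilon$, one can compute a number $\beta$ and sample a list of hyperedges such that, with probability at least $1-\epsilon$,
$$|\beta f(S)-\mathbb I_{out}(S)|\le\epsilon\,\mathrm{OPT}\qquad\text{for all }S\subseteq V .$$

The proof combines reverse sampling [8] with the conditioning on non-trivial cascades from [1].

## 3 Hardness of Outward Influence Maximization

**Theorem 1.** For every fixed $\epsilon>0$, approximating $\mathrm{OPT}$ within $1/2+\epsilon$ is NP-hard on each of these classes:

1. explicit triggering networks of depth two with $V^*=V$;
2. IC networks of depth three with a target set.

This holds even when $\mathrm{OPT}\ge c_\epsilon k$, for a constant $c_\epsilon>0$. A randomized polynomial-time algorithm with expected ratio $1/2+\epsilon$ on either class implies $\mathrm{NP}=\mathrm{RP}$.

**General idea.** The network has sources, relays and leaves. A relay can be seeded, to influence its leaf, or left unseeded, to be counted when a source activates it. A hidden labeling directs all sources at a small set of relays. One can then seed all other relays and collect both rewards almost in full.

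Without the labeling, the sources activate relays indiscriminately, and only one reward is available. It remains to stop a solution from collecting different rewards in different regions. For this, we spread each group of sources over many regions and make its effect saturate when it holds too many seeds.

### 3.1 Construction

We use the following consequence of the PCP and parallel repetition theorems [10, 11].

**Label Cover.** An instance is a biregular bipartite multigraph with sides $\mathcal A,\mathcal B$ and a map $\pi_e:[q]\to[q]$ on each edge. A labeling $\ell$ satisfies $e=(a,b)$ if $\pi_e(\ell(a))=\ell(b)$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than a $\delta$ fraction of the edges.

Fix an integer $M\ge2$ and put $\eta=1/M$, $d=M^6$ and $\delta=M^{-7}$. By taking disjoint copies of the instance, assume that
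$$N=\left\lfloor |\mathcal A|^d\big/\big(M^{q+1}|\mathcal B|\big)\right\rfloor\ge1 .$$

A *panel* is a tuple $\mathbf a\in\mathcal A^d$. A random *test* $(\mathbf a,i,e)$ consists of a uniform panel, a uniform $i\in[d]$, and a uniform edge $e=(a_i,b)$ at $a_i$. The network has three layers.

- **Sources.** There is a node $(\mathbf a,\mathbf l)$ for every panel $\mathbf a$ and every $\mathbf l\in[q]^d$. Its triggering set is empty.
- **Relays.** There are $N$ nodes for every $b\in\mathcal B$ and every function $\phi:[q]\to[M]$. Such a node draws a test conditioned on $e$ ending at $b$. Its triggering set is $\{(\mathbf a,\mathbf l):\phi(\pi_e(l_i))=1\}$, with $\mathbf a,i,e$ those of the test.
- **Leaves.** Each relay $z$ has its own leaf. The leaf's triggering set is $\{z\}$ with probability $\eta$ and is otherwise empty.

Let $Z$ be the set of relays, and put
$$k=|\mathcal A|^d+|Z|,\qquad \Lambda=\eta|Z| .$$
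Since $\eta|\mathcal A|^d/2\le|Z|\le\eta|\mathcal A|^d$, we have $k\le4M^2\Lambda$. For fixed $M$, the construction takes polynomial time.

Let $\Phi(S)$ be the expected number of unseeded relays that $S$ activates, and let
$$\Psi(S)=\Phi(S)+\eta|S\cap Z| .$$
Both are computable in polynomial time. The leaves contribute at most $\eta(|S\cap Z|+\Phi(S))$, with equality if no leaf is seeded. Hence
$$\mathbb I_{out}(S)\le(1+\eta)\Psi(S),\qquad \mathbb I_{out}(S)\ge\Psi(S)\ \text{ if no leaf is seeded.}\tag{1}$$

**Lemma 2.** In the YES case, some set of at most $k$ sources and relays has $\Psi(S)=(2-\eta)\Lambda$. In the NO case, every set of at most $k$ nodes has $\Psi(S)\le(1+7\eta)\Lambda$.

### 3.2 Independent Cascades

By biregularity, every relay draws uniformly from the same number $W\ge d$ of tests. Give each relay one new node, a *gate*, for each of its tests. Use the following IC edges:

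- from each member of the test's triggering set to the gate, with probability $1-\eta$;
- from the gate to its relay, with probability $\eta/W$;
- from each relay to its leaf, with probability $\eta^2$.

The targets are the relays and leaves. We evaluate $\Psi$ in the original network, ignoring gates.

Suppose first that no gate is seeded. An unseeded relay that was activated with probability $p$ now has $pW$ gates adjacent to seeds. Its new activation probability is at most $\eta p$, and at least $1-e^{-(1-\eta)\eta p}\ge(1-\eta)^2\eta p$.

Each seeded gate adds at most $2\eta/W$ to the objective, so $k$ of them add at most $\eta^2\Lambda$. Thus, for $|S|\le k$,
$$\mathbb I_{out}(S)\le\eta\big((1+\eta)\Psi(S)+\eta\Lambda\big).\tag{2}$$
For sets of sources and relays we also have $\mathbb I_{out}(S)\ge\eta(1-\eta)^2\Psi(S)$.

*Proof of Theorem 1.* By Lemma 2 and these bounds, in both networks the ratio of the NO bound to the YES bound is at most
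$$\frac{(1+\eta)(1+7\eta)+\eta}{(1-\eta)^2(2-\eta)} .$$
This is less than $1/2+\epsilon/2$ for large $M$. Seeding all relays shows that $\mathrm{OPT}\ge\eta\Lambda\ge k/(4M^3)$.

An algorithm with expected ratio $1/2+\epsilon$ attains ratio $1/2+\epsilon/2$ with probability at least $\epsilon/2$. On a YES instance, (1) or (2) then gives $\Psi(S)>(1+7\eta)\Lambda$. This can be checked, and it never happens on a NO instance. ∎

The scale $\mathrm{OPT}=\Theta(k)$ is the largest at which such a bound can hold. Greedy maximization of the ordinary spread already gives outward influence at least $(1-1/e-\epsilon)\mathrm{OPT}-k$.

## 4 Rounding for Directed Hypergraph Cuts

**General idea.** We solve a semidefinite relaxation and use Gaussian signs to correlate the seeding decisions. Negative correlation between a head and a tail helps to cut a hyperedge. Positive correlation between tails hurts. It can occur, however, only when the tails overlap in the relaxation, and we show that their unused fractional mass pays for the loss.

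### 4.1 The Relaxation

Use Boolean variables $b_u$, meaning that $u$ is a seed. For each hyperedge $e=(R,v)$ and each $u\in R$, use a Boolean variable $z_{eu}$, meaning that $u$ is the chosen witness that $e$ is cut. For an integer $k'\le k$, impose
$$\sum_ub_u=k',\qquad z_{eu}(1-b_u)=0,\qquad z_{eu}b_v=0,\qquad z_{eu}z_{ew}=0\quad(u\ne w).$$

A *pseudo-expectation* of degree $r$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the constraints, including the Boolean ones. We use two standard facts [13, 14].

- For fixed $r$, one can optimize over pseudo-expectations in polynomial time. As usual, we suppress the exponentially small numerical error.
- One can draw a value of $b_w$ from its marginal and condition on it. This lowers the degree by two, keeps the constraints, and preserves the remaining moments in expectation.

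The objective is the average over hyperedges of $y_e=\sum_u\tilde{\mathbb E}z_{eu}$. For the best $k'$, its optimum is at least $\max_{|S|\le k}f(S)$.

Order the nodes of a hyperedge with the head first and then the tails by nonincreasing $\tilde{\mathbb E}b_u$. Write $\prec$ for this order, and for each tail $w$ put
$$t_w=\min_{u\prec w}\tilde{\mathbb E}[b_w(1-b_u)] .$$
The next lemma is a form of Hunter's bound on the probability of a union [16].

**Lemma 3.** In degree at least six, every hyperedge $e=(R,v)$ satisfies $y_e\le\min\{1-\tilde{\mathbb E}b_v,\ \sum_{w\in R}t_w\}$.

### 4.2 The Rounding Scheme

| Notation | Meaning |
|---|---|
| $x_u$ | $\tilde{\mathbb E}b_u$ |
| $C_{uw}$ | $\tilde{\mathbb E}[b_ub_w]-x_ux_w$ |
| $\rho_{uw}$ | $C_{uw}/\sqrt{x_u(1-x_u)x_w(1-x_w)}$ |
| $c,\ x_0$ | $0.755$ and $2\ln2-1=0.3862\ldots$ |
| $\lambda(x)$ | $\min\{x,\ \ln2-(1-x)/2\}$, with the two pieces meeting at $x_0$ |
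| $A(\rho)$ | $\frac2\pi\arcsin\rho$ |
| $r^+$ | $\max\{r,0\}$ |

*Table 2: Notation. If $x_u\in\{0,1\}$, set $\rho_{uu}=1$ and $\rho_{uw}=0$ for $w\ne u$.*

**Algorithm 1 (Rounding).**

1. Draw a centered Gaussian vector $\xi$ with covariance matrix $(\rho_{uw})$. Put $\sigma_u=\operatorname{sign}\xi_u$.
2. Given $\sigma$, put each $u$ into $S$ independently with probability
$$p_u=1-e^{-\lambda(x_u)}(1-c\,x_u\sigma_u).$$

These are valid probabilities because $e^{\lambda(x)}\ge1+x$ on $[0,1]$. Also $\mathbb Ep_u\le x_u$ and $\mathbb E\sigma_u\sigma_w=A(\rho_{uw})$.

**Lemma 4.** Algorithm 1 cuts each hyperedge $(R,v)$ with probability at least $\frac12\min\{1-x_v,\ \sum_{w\in R}t_w\}$.

## 5 Outward Influence Maximization at the Threshold

Algorithm 1 respects the budget only in expectation. To make $|S|$ concentrate, we first reduce the correlations by conditioning, following [13, 14].

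**Algorithm 2 (Budgeted hypergraph cut).**

1. If $k\le\epsilon^{-2}$, try all sets of size at most $k$ and return the best.
2. Put $J=\lceil10\epsilon^{-4}\rceil$. Solve the relaxation in degree $2J+6$ for each $k'\le k$, and keep the best solution.
3. Choose $j$ uniformly from $\{0,\dots,J-1\}$. Repeat $j$ times: find a node $w$ maximizing $Q_w=\sum_u\rho_{uw}^2x_u(1-x_u)$, draw $b_w$, and condition on it.
4. Run Algorithm 1. If $|S|>k$, return a uniform $k$-subset of $S$. Otherwise return $S$.

**Lemma 5.** Before trimming in step 4, $\mathbb E(|S|-k)^+\le2\epsilon k$.

**Theorem 2.** For fixed $\epsilon>0$ and any list of one-headed hyperedges, Algorithm 2 runs in polynomial time. It returns a set $S'$ with $|S'|\le k$ and $\mathbb Ef(S')\ge(1/2-2\epsilon)f^*$, where $f^*=\max_{|S|\le k}f(S)$.

*Proof.* Conditioning preserves the objective in expectation, so Lemmas 3 and 4 give $\mathbb Ef(S)\ge f^*/2$.

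Fix $S$ with $|S|>k$. A cut hyperedge stays cut if one designated seeded tail is kept. Hence $\mathbb E[f(S')\mid S]\ge kf(S)/|S|$. Since $f(S')\le f^*$, trimming loses at most $f^*(|S|-k)/k$ in expectation. Lemma 5 finishes the proof. ∎

Applying Theorem 2 to the sample of Lemma 1 gives expected outward influence at least $(1/2-4\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ yields the matching upper bound.

**Theorem 3.** For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that returns at most $k$ seeds with expected outward influence at least $(1/2-\epsilon)\mathrm{OPT}$. It applies to IC, LT and explicit triggering networks with any target set.

The exponent of the running time is $O(\epsilon^{-4})$. The algorithm shows that Theorem 1 is tight and is not intended for large networks.

## 6 Related Work

Kempe et al. [2] introduced the triggering model and the greedy guarantee for influence spread. Feige's bound for maximum coverage [3] shows that this guarantee is optimal. It also applies to outward influence once the covered elements are replicated. Outward influence and its estimation are due to Nguyen et al. [1]. Algorithms for a submodular function minus a cost [19] guarantee about $(1-1/e)\mathbb I(S^*)-|S^*|$ against a set $S^*$, and this quantity can be negative.

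For general nonnegative submodular functions under a cardinality constraint, Aggarwal and Lu [4] improved the ratio $0.401$ of Buchbinder and Feldman [5] to $4/9$. They also proved a value-query barrier of about $0.4704$. An earlier barrier of Oveis Gharan and Vondrák [6] starts from a directed hypergraph cut, and our relays face a similar conflict between being a head and being a seed. Those barriers, and the computational versions of such barriers [20], perturb the function. They therefore do not give hardness for hypergraph cuts or outward influence themselves.

Ageev, Hassin and Sviridenko [7] obtained ratio $1/2$ for directed cuts with given part sizes, where every edge has one tail. Our rounding uses the Gaussian signs of Goemans and Williamson [15] and the conditioning of [13, 14]. Makarychev, Pittu and Vakilian [18] apply such conditioning to undirected cuts with small budgets. In our reduction, the functions $\phi$ play the role of Feige's partition systems [3], and panels resemble the fortification of games [12].

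## 7 Conclusion

Outward influence can be estimated like influence spread, but in general it cannot be optimized as well. For general triggering networks, and for IC networks with targets, excluding the seeds moves the approximation threshold from $1-1/e$ to exactly $1/2$, unless $\mathrm{NP}=\mathrm{RP}$. Whether ratio $1/2-\epsilon$ can be reached in nearly linear time is left open.

## Appendix

### Proof of Lemma 1

Draw an edge into each node from every member of its triggering set. Let $R_v$ be the set of nodes other than $v$ that can reach $v$. It is nonempty exactly when the triggering set of $v$ is nonempty, and the probability $\beta_v$ of this event is computable exactly.

We can also sample conditioned on this event. For IC, choose the first live incoming edge with its conditional probability and sample the later ones freely, as in [1]. The other two models are immediate.

Let $\beta=\sum_{v\in V^*}\beta_v$. The case $\beta=0$ is trivial. Otherwise draw $v\in V^*$ with probability $\beta_v/\beta$, and draw $R_v$ conditioned on being nonempty. Then
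$$\mathbb I_{out}(S)=\beta\Pr[S\text{ cuts }(R_v,v)] .$$
Summing over singletons gives $\mathrm{OPT}\ge\beta/n$. By Hoeffding's inequality, $O(n^2\epsilon^{-2}(n+\log(1/\epsilon)))$ samples estimate all $2^n$ probabilities within $\epsilon/n$, with probability at least $1-\epsilon$. ∎

### Proof of Lemma 2

**YES case.** Let $\ell$ satisfy all edges. In each panel, seed the source with $\mathbf l=(\ell(a_1),\dots,\ell(a_d))$. Also seed every relay with $\phi(\ell(b))\ne1$. The other $\Lambda$ relays are activated with certainty, so $\Psi=\Lambda+(1-\eta)\Lambda$.

**NO case.** Let $j(\mathbf a)$ be the number of seeded sources in panel $\mathbf a$, so that $\mathbb Ej\le1+\eta$. Let $\theta_b$ be the fraction of relays of $b$ that are unseeded, and let $\theta=\mathbb E_b\theta_b$. Let $\theta_b(l)$ be the same fraction among the relays of $b$ with $\phi(l)=1$.

The functions $(\mathbf 1[\phi(l)=1]-\eta)/\sqrt{\eta(1-\eta)}$, for $l\in[q]$, are orthonormal. Bessel's inequality gives $\sum_l(\theta_b(l)-\theta_b)^2\le M$. Hence the list
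$$L_b=\{l:\theta_b(l)>\theta_b+\eta\}$$
has at most $M^3$ members.

For a test $(\mathbf a,i,e)$ ending at $b$, let $G$ be $M$ times the fraction of relays of $b$ that are unseeded and would be activated under this test. Then $\Phi/\Lambda=\mathbb EG$, and
$$G\le M,\qquad G\le\sum_{\mathbf l:(\mathbf a,\mathbf l)\in S}\theta_b(\pi_e(l_i)).$$
We divide the tests into three kinds.

1. *Tests with $j(\mathbf a)>M^2$.* These have probability at most $2/M^2$. They contribute at most $2\eta$ to $\mathbb EG$.

2. *Tests with $j(\mathbf a)\le M^2$ in which some seeded $(\mathbf a,\mathbf l)$ has $\pi_e(l_i)\in L_b$.* Let their probability be $\kappa$. Choose a uniform seeded source in each panel and a uniform label $\ell(b)\in L_b$ for each $b$, choosing arbitrarily where there is none. Then $\pi_e(l_i)=\ell(b)$ with probability at least $\kappa/M^5$.

   Fix these choices, the index $i$, and the panel coordinates other than $i$, so that this probability does not decrease. This defines a labeling of $\mathcal A\cup\mathcal B$. Therefore $\kappa\le\delta M^5=M^{-2}$, and these tests contribute at most $\eta$.

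3. *All other tests.* Here $G\le j'(\theta_b+\eta)$, where $j'=j\,\mathbf 1[j\le M^2]$. The variable $\mathbb E[\theta_b\mid\mathbf a]$ is an average of $d$ independent $[0,1]$ variables of mean $\theta$. Its mean absolute deviation is at most $d^{-1/2}$. These tests therefore contribute at most
$$(1+\eta)(\theta+\eta)+M^2d^{-1/2}\le\theta+4\eta .$$

Thus $\Phi\le(\theta+7\eta)\Lambda$. Adding $\eta|S\cap Z|=(1-\theta)\Lambda$ proves the lemma. ∎

### Proof of Lemma 3

A polynomial of degree at most three that equals its own square modulo the constraints has nonnegative pseudo-expectation. Put $Y=\sum_uz_{eu}$. Applying this observation to $1-b_v-Y$ gives $y_e\le1-x_v$.

For each tail $w$, let $w'\prec w$ attain the minimum defining $t_w$, and put $g_w=b_w(1-b_{w'})$. The observation also applies to $(1-Y)g_w$, to $z_{eu}g_w$, and to
$$z_{eu}(g_w-b_w+b_{w'})=z_{eu}b_{w'}(1-b_w).$$
The chain $u,u',u'',\dots$ ends at $v$. Keeping only its terms and telescoping,
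$$\sum_wt_w\ge\sum_u\sum_w\tilde{\mathbb E}[z_{eu}g_w]\ge\sum_u\tilde{\mathbb E}[z_{eu}(b_u-b_v)]=y_e .\qquad∎$$

### Proof of Lemma 4

Put $h=x_v$, $T=1-h$, $y=\min\{T,\sum_wt_w\}$ and $\iota(x)=\lambda(x)-\ln(1+cx)$. We use four facts about functions of one variable.

- **(F1)** $A(\rho)\le\rho$ on $[0,1]$, and $A(\rho)\le2\rho/3$ on $[0,1/2]$. Both follow from convexity.
- **(F2)** $A(\rho)\ge0.878\rho^2$ on $[0,1]$. This is the inequality $\vartheta/\pi\ge0.878(1-\cos\vartheta)/2$ of [15], with $\rho=\sin(\vartheta/2)$.
- **(F3)** $zA(1-z)\le0.17$ and $zA(\sqrt{1-z})\le0.265$ on $[0,1]$. After substitution, these are the log-concave functions $\frac2\pi\varphi(1-\sin\varphi)$ and $\frac2\pi\varphi\cos^2\varphi$. Their maxima are $0.1671\ldots$ at $\varphi\approx0.556$ and $0.2622\ldots$ at $\varphi\approx0.653$.
- **(F4)** $\iota(x)\ge0.118$ on $[x_0,1]$. The function is convex there, with minimum $0.1187\ldots$ at $x=2-1/c$.

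The plan is to analyze the head together with at most one large tail, and then add the other tails one at a time.

**Step 1: correlation bounds.** Let $u\prec w$ and $0<t\le t_w$. Then $C_{uw}\le x_w(1-x_u)-t$ and $C_{uw}\le x_u(1-x_w)$. For the head, multiplying these two bounds gives
$$(\rho_{vw}^+)^2\le\Big(1-\frac{t}{x_wT}\Big)^+ .\tag{3}$$
For a tail $u$ we have $x_u\ge x_w$, so the denominator of $\rho_{uw}$ is at least $x_w(1-x_u)$. Hence
$$\rho_{uw}^+\le\Big(1-\frac{t}{x_w(1-x_u)}\Big)^+ .\tag{4}$$
In particular, $\rho_{uw}\le0$ if $t>1/4$.

**Step 2: the leader.** If some tail has $x_w>x_0$ and $t_w>0.35$, choose one such tail $w_*$ and call it the *leader*. If there is none, put $t_0=0$, $\Gamma=0$ and $P=1$, and go to Step 3.

For the leader, put
$$x=x_{w_*},\qquad s=1-x,\qquad t_0=\tilde{\mathbb E}[b_{w_*}(1-b_v)],\qquad\Delta=T-t_0 .$$
Then $t_0\ge t_{w_*}>0.35$, $h<0.65$, $s<0.614$ and $(s-h)^+\le\Delta\le s$. Let $C$ and $\rho$ be the covariance and correlation of the leader with the head, so that $C=xT-t_0=\Delta-sT$. Define
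$$\Gamma=\begin{cases}c^2hxA(\rho)&\text{if }\rho\ge0,\\ -hx\rho^2/2=-C^2/(2sT)&\text{if }\rho<0,\end{cases}\qquad P=e^{-\lambda(x)}(1+\Gamma)=\tfrac12e^{s/2}(1+\Gamma).$$
Since $0.878c^2>1/2$, (F2) gives
$$\mathbb E[(1-ch\sigma_v)(1-cx\sigma_{w_*})]\le1+\Gamma.\tag{5}$$

We claim that
$$P\le(1-Te^h/2)(1+\Delta).\tag{6}$$
Put $z=h^2/2+h^3/4\le0.28$. Then
$$e^z\le1+z+0.56z^2\le1+z+\frac{h^4}4\le1+\frac{h^2}2+\frac{h^3}3+\frac{h^4}8\le2-Te^h .$$
So (6) follows once we show
$$s/2+\Gamma\le h^2/2+h^3/4+\ln(1+\Delta).\tag{7}$$

*Case $\rho<0$.* Put $\omega=sT/(1-sT)$. Using $\ln(1+\Delta)\ge\Delta-\Delta^2/2$, inequality (7) reduces to
$$h(s-h)\le\Delta^2/\omega+h^3/2 .$$
This is immediate if $s\le h$ or $s-h\ge h\omega$. Otherwise $s(1-sT)<h$, which rearranges to $T<1/(1+s)$. Then $\omega<s<2h$, and
$$h(s-h)\le h\Delta\le\Delta^2/\omega+h^2\omega/4\le\Delta^2/\omega+h^3/2 .$$
This proves (7). Also $-C\le\min\{hx,sT\}\le1/4$, so in this case
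$$\Gamma\ge-1/8,\qquad\ln(2P)\le(1-x)/2.\tag{8}$$

*Case $\rho\ge0$.* From $C\le sh$ and $xT=t_0+C$ we get $\rho^2\le C/(t_0+C)$. By Cauchy–Schwarz,
$$\sqrt C+\sqrt{t_0+C}\le\sqrt{sh}+\sqrt{xT}\le1 .$$
If $\rho>1/2$, then $C>t_0/3$ and the left side exceeds $\sqrt{3t_0}>1$. So $\rho\le1/2$, and (F1) gives
$$\Gamma\le\tfrac23c^2h\sqrt{C/0.35}\le\tfrac34C+0.14h^2 .$$
Since $\Delta\le0.614$, we have $\ln(1+\Delta)\ge\frac34\Delta=\frac34(sT+C)$. Thus (7) follows from $s(3h-1)/4\le0.36h^2$. That inequality holds because $3h-1\le9h^2/4$ and $s<0.614$.

Finally, $\Gamma\le c^2hx/3$ and $hx\le x-0.35$, so in this case
$$\ln(2P)\le0.434-0.309x.\tag{9}$$

**Step 3: weights for the other tails.** Put
$$\tau=\min\{(y-t_0)^+,\ (\ln(2P))^+\}.$$
Decrease the numbers $t_w$ of the non-leader tails until they sum to $\tau$. Discard those with $t_w=0$, which can only lower the cut probability. Call the remaining non-leader tails *ordinary*. With a leader, (8) and (9) give $\tau\le0.32$. So in all cases, every ordinary tail has $x_w\le x_0$ or $t_w\le0.35$.

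Set $m_u=cx_u$ for the head and the leader, and $m_w=\min\{cx_w,t_w\}$ for ordinary tails. The ratio $(1-m\sigma)/(1+m)$ is nonincreasing in $m$, so
$$1-p_w\le e^{-\iota(x_w)}\,\frac{1-m_w\sigma_w}{1+m_w}.\tag{10}$$

With products over the head and the retained tails, define
$$K_u=\tfrac12\Big(\prod_{r\ne u}(1+m_r)+\prod_{r\ne u}(1-m_r)\Big),\qquad D=\min\{1,1+\Gamma\}.$$
We claim that
$$K_v\le\tfrac43D,\qquad\sum_{\text{tails }u}m_uK_u\le1.15D,\qquad\sum_{\text{tails }u}m_u(1-x_u)K_u\le1.04D.\tag{11}$$

Without a leader, $D=1$, $\tau\le\ln2$ and $h\le1-\tau$. Then $K_v\le\cosh\tau\le1.25$. Both sums are at most $\tau\cosh(ch+\tau)\le\ln2\cdot\cosh0.925<1.02$.

With a leader, put $\mu=cx$ and $\nu=ch\le0.491$. The even and odd parts of $\prod(1+m_w)$ over ordinary tails are at most $\cosh\tau\le1.052$ and $\sinh\tau\le1.018\tau$. Hence $K_v\le1.052+1.018\mu\tau$, and
$$\begin{aligned}\sum_{\text{tails}}m_uK_u&\le\mu(\cosh\tau+\nu\sinh\tau)+\tau\big((1+\mu\nu)\cosh\tau+(\mu+\nu)\sinh\tau\big)\\&\le1.052(\mu+\tau)+1.35\mu\tau+0.052 .\end{aligned}$$
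Inserting (8) and (9) gives the following bounds.

| Case | $D\ge$ | $\mu+\tau\le$ | $\mu\tau\le$ | $K_v\le$ | $\sum m_uK_u\le$ |
|---|---|---|---|---|---|
| $\rho<0$ | $7/8$ | $0.755$ | $0.095$ | $1.15$ | $0.98$ |
| $\rho\ge0$ | $1$ | $0.88$ | $0.116$ | $1.18$ | $1.14$ |

These prove the first two parts of (11). The third follows because the factor $1-x$ removes at least $cx_0^2>0.11$ from the leader's term.

**Step 4: adding one sign.** Let $U$ be a set of retained nodes, let $w\notin U$ be another, and put $F_U=\prod_{u\in U}(1-m_u\sigma_u)$. We show that
$$\mathbb EF_{U\cup\{w\}}\le\mathbb EF_U+m_w\sum_{u\in U}m_uK_uA(\rho_{uw}^+).\tag{12}$$

By continuity, assume that the Gaussian vector is nondegenerate. Multiply all correlations between $w$ and $U$ by $\alpha\in[0,1]$. Plackett's identity [17] states that, for a function $G$ of the other signs,
$$\frac{\partial}{\partial\rho_{uw}}\mathbb E[\sigma_u\sigma_wG]=A'(\rho_{uw})\,\mathbb E[G\mid\xi_u=\xi_w=0].$$
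Therefore
$$-\frac{d}{d\alpha}\mathbb E_\alpha[\sigma_wF_U]=\sum_{u\in U}m_u\rho_{uw}A'(\alpha\rho_{uw})\,\mathbb E_\alpha[F_{U\setminus\{u\}}\mid\xi_u=\xi_w=0].$$
The conditional Gaussian law is centered, so odd products of signs have mean zero. Each conditional expectation therefore lies in $[0,K_u]$. At $\alpha=0$ we have $\mathbb E_0[\sigma_wF_U]=0$, and integrating over $\alpha$ gives (12).

**Step 5: each ordinary tail pays for its correlations.** Start with $U$ consisting of the head and the leader, if there is one. Add the ordinary tails in the order $\prec$. If the leader comes after $w$ in that order, their correlation is nonpositive, by (4) and $t_{w_*}>1/4$. So every tail $u$ that contributes to (12) satisfies (4) and $x_u\ge x_w$.

In this step, write $x=x_w$ and $t=t_w$, and define
$$B_w=\iota(x)+\ln(1+m_w)-t .$$
Write the error term of (12) as $D(H+L)$, where $H$ comes from the head and $L$ from the tails. We show that $H+L\le B_w$.

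*Case $t\ge cx$.* Here $m_w=cx$ and $B_w=\lambda(x)-t$. Put $r=1-t/x\le0.245$. By (3), $\rho_{vw}>0$ forces $h<r$ and $\rho_{vw}\le1/2$. By (4), $\rho_{uw}\le r$ for tails. So (F1) and (11) give
$$H\le\tfrac49c^2xr\le0.26(x-t),\qquad L\le1.15\cdot\tfrac23cxr\le0.58(x-t).$$

- If $x\le x_0$, then $B_w=x-t$, which suffices.
- If $x>x_0$, then $t>1/4$, so $L=0$. Also $t\le0.35<x_0$, so $B_w=(x+x_0)/2-t\ge(x-t)/2$, which suffices.

*Case $t<cx$.* Here $m_w=t$. By (3), (4) and (F3),
$$tA(\rho_{vw}^+)\le0.265xT,\qquad tA(\rho_{uw}^+)\le0.17x(1-x_u).$$
With (11) and $hT\le1/4$, these give
$$H\le0.067x,\qquad L\le\min\{0.177x,\ 0.196x(1-x)\}.$$

- If $x\le x_0$, use $\ln\frac{1+cx}{1+t}\le cx-t$. It gives $B_w\ge(1-c)x=0.245x\ge H+L$.
- If $x>x_0$ and $t\le1/4$, then $t-\ln(1+t)\le0.027$, so $B_w\ge0.091$ by (F4). On the other side, $H+L\le0.263x-0.196x^2\le0.089$.
- If $x>x_0$ and $1/4<t\le0.35$, then $L=0$ and $t-\ln(1+t)\le0.05$. So $B_w\ge0.068\ge H$.

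**Step 6: conclusion.** By (5), (12) and Step 5, the final set $U$ satisfies
$$\mathbb EF_U\le1+\Gamma+D\sum_wB_w\le(1+\Gamma)\exp\Big(\sum_wB_w\Big).$$
Combining this with (10), the probability that $U$ contains no seed is at most $e^{-\lambda(h)}Pe^{-\tau}$. The head is unseeded with probability $e^{-\lambda(h)}$, so
$$\Pr[\text{cut}]\ge e^{-\lambda(h)}(1-Pe^{-\tau}),\qquad\text{where }e^{-\lambda(h)}=\max\{e^{-h},\ e^{T/2}/2\}.$$

If $Pe^{-\tau}\le1/2$, this is at least $e^{-h}/2\ge T/2\ge y/2$. Otherwise $\tau=(y-t_0)^+$, and there are two cases.

- Without a leader, $P=1$ and $\tau=y$. The cut probability is at least $\frac12e^{y/2}(1-e^{-y})=\sinh(y/2)\ge y/2$.
- With a leader, put $y'=t_0+\tau\in[y,T]$. We have $(1+\Delta)e^{-\tau}\le1+T-y'$ and $1-Te^h/2\le e^h/2$. So (6) gives
$$Pe^{-\tau}\le(1-Te^h/2)(1+T-y')\le1-y'e^h/2 .$$
The cut probability is therefore at least $y'/2\ge y/2$. ∎

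### Proof of Lemma 5

The potential $\sum_ux_u(1-x_u)$ lies in $[0,k]$. By the law of total variance for the pair $(b_u,b_w)$, conditioning on $b_w$ lowers the potential by $Q_w$ in expectation. Summing over $J$ rounds shows that, at the uniformly chosen stopping round, $Q=\max_wQ_w$ satisfies $\mathbb EQ\le k/J$.

If $x_u>0.9$, then $p_u\le1-(1-c)/2<x_u$ for either sign. For every other node, $p_u\le x_u+d_u\sigma_u$, where $d_u=cx_ue^{-\lambda(x_u)}\le x_u$. Hence
$$\sum_up_u\le k+X,\qquad X=\sum_{u:\,x_u\le0.9}d_u\sigma_u .$$
By (F1) and Cauchy–Schwarz,
$$\mathbb EX^2\le\mathbb E\sum_wx_w\sum_{u:\,x_u\le0.9}x_u|\rho_{uw}|\le k\,\mathbb E\sqrt{10kQ}\le k^2\sqrt{10/J}\le\epsilon^2k^2 .$$

Given the signs, $|S|$ has mean $\sum_up_u$ and variance at most $\sum_up_u$. The expectation of this sum is at most $k$. Since $k>\epsilon^{-2}$,
$$\mathbb E(|S|-k)^+\le\mathbb E|X|+\sqrt k\le2\epsilon k .\qquad∎$$
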